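\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\bar d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\srk}{srk}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{The Noise Geometry of Stochastic Gradient Descent\\ at Every Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the noise of stochastic gradient descent (SGD) aligns with the local landscape of over-parameterized linear models trained on $n$ Gaussian samples in dimension $d$. Wang and Wu proved uniform alignment for $n\gtrsim d^2$. We prove a decomposition that needs no condition on $n$. At every parameter, the normalized noise covariance equals its infinite-sample form, plus an error of spectral norm $O(\sqrt{d/n})$, plus a positive semidefinite term whose \emph{trace} is at most about $d^2/n$. Both sizes are optimal for $d\le n$. As a consequence, the worst loss alignment over parameters whose squared Fisher matrix has effective rank at least $r=o(n)$ is asymptotically $1+(2+\min\{d,n\}^2/n)/r$. The sample-size threshold is therefore $d^2/r$. We also show that the smallest directional alignment is $4^{-n/(n-2d+2)}$ for all $n\ge 2d-1$, up to factors polynomial in the exponent. Finally, a nearly linear sample size gives alignment in every direction, in the mean, along linearized SGD.
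\end{abstract}

\section{Introduction}

SGD minimizes an empirical loss $\cL$ by the steps
\[
\theta_{t+1}=\theta_t-\eta\,(\nabla\cL(\theta_t)+\xi_t),
\]
where the sampling noise $\xi_t$ is centered and has a state-dependent covariance $\Sigma_0(\theta_t)$. To second order in $\eta$, the noise raises the expected loss by $\frac{\eta^2}{2}\tr(\Sigma_0\nabla^2\cL)$ per step. It also adds $\eta^2v^\top\Sigma_0v$ to the variance along a direction $v$. Both effects depend on how the noise is oriented relative to the curvature.

\medskip\noindent\textbf{Alignment.}
For the square loss, Mori et al.\ \cite{mori} proposed the approximation $\Sigma\approx2\cL G$. Here $\Sigma=\Sigma_0+\nabla\cL\nabla\cL^\top$, and $G$ is the empirical Fisher matrix. Wang and Wu \cite{ww} measured its accuracy by two ratios, the loss alignment $\mu(\theta)$ and the directional alignment $g(\theta;v)$. Their main result \cite[Theorems 3.2 and 4.2]{ww} concerns over-parameterized linear models (OLMs) with Gaussian inputs. It bounds both ratios above and below, uniformly in $\theta$ and $v$, when $n\gtrsim d^2$.

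\medskip\noindent\textbf{Sample size.}
That proof controls the empirical fourth-moment tensor in operator norm. The deviation of this tensor is now known to be of order $\sqrt{d/n}+d^2/n$ \cite{acs}, so the method stops at $n\sim d^2$. The experiments in \cite{ww} nevertheless show alignment with far fewer samples. To understand this range, one needs to know the sign of the deviation and the number of directions it affects.

\subsection{Our contribution}

We show that the term $d^2/n$ is positive semidefinite and bounds a trace, so all directions together share it.

\begin{itemize}
\item Our main result, Theorem~\ref{thm:main}, decomposes $\Sigma(\theta)$ for all $n$ and $d$, simultaneously for all OLMs and all $\theta$. With $n\gtrsim d$ samples, alignment holds on a subspace of codimension $O(d^2/n)$. The theorem of Wang and Wu is the case of codimension zero, once its upper constant is corrected from $2$ to $3$. The decomposition extends to sub-Gaussian inputs.

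\item We determine the worst-case loss alignment at effective rank $r$, including the leading constant (Theorem~\ref{thm:exact}). The threshold is $n\sim d^2/r$, and two-layer linear networks realize the worst case.

\item We find the exponential order of the smallest directional alignment at every sample size (Theorem~\ref{thm:min}).

\item We go below these worst-case thresholds along optimization paths. At the iterates of full-batch methods, alignment along eigen-directions needs no relation between $n$ and $d$ (Theorem~\ref{thm:fullbatch}). Along linearized SGD, alignment holds in the mean in all directions with nearly linear $n$ (Theorem~\ref{thm:sgd}). The same theorem proves the assumption behind the escape analysis of \cite{ww}.
\end{itemize}

\subsection{Other related work}

\noindent\textbf{SGD noise.}
Wu, Wang and Su \cite{wws} computed the noise covariance of OLMs with infinitely many samples and used it to study stability. An earlier version of \cite{ww} obtained the one-sided bound $g\gtrsim1$ for $n\gtrsim d$ from an estimate of Cai et al.\ \cite{chlw}. Paquette et al.\ \cite{paq} used left rotational invariance of the data matrix to analyze multi-pass SGD, and we use the same symmetry.

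\medskip\noindent\textbf{Fourth moments.}
Al-Ghattas, Chen and Sanz-Alonso \cite{acs} proved sharp operator-norm bounds for sample moment tensors. Pellegrino and Teixeira \cite{pt} found the limiting distortion of random sections of $\ell_p^n$ at the critical dimension. For $p=4$ their result corresponds to the case $r=1$, $n\sim d^2$ of Theorem~\ref{thm:exact}, which we do not claim as new. Testing in the direction of a single sample also appears there. These results concern the largest eigenvalue only. They do not give the trace bound or the dependence on $r$. Our separation of a few large coordinates from a bounded remainder follows Bourgain \cite{bourgain} and Adamczak et al.\ \cite{alpt}.

\medskip\noindent\textbf{Phase retrieval.}
Up to normalization, $\inf g$ is the squared lower Lipschitz constant of the intensity map $u\mapsto((x_i^\top u)^2)_i$, studied by Peng, Han and Huang \cite{phh}. The threshold $n=2d-1$ for its positivity is due to Balan, Casazza and Edidin \cite{bce}. More is known for the amplitude map $u\mapsto(|x_i^\top u|)_i$. It is stable at any fixed ratio $n/d>2$ \cite{bcmn}, and its decay at $n=2d-1$ was found in \cite{shmalo,hag}. Wen, H\"aggblom and Yang \cite{why} obtained its exponential rate when the surplus $m=n-2d+2$ satisfies $m\log d=o(d)$. In that range their result already gives the exponent in our upper bound on $\inf g$, and our second-moment count of hyperplane normals is of the kind used in \cite{shmalo,why}. The new parts of Theorem~\ref{thm:min}(ii) are the matching lower bound for intensities and the uniformity over all $m\ge1$.

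\section{Preliminaries}

\noindent\textbf{Notation.}
The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\be_i$ is a coordinate vector. For $A\succeq0$ let $\srk(A)=\tr(A)/\|A\|$. The letters $c,C$ denote positive absolute constants, and $C_\kappa$ depends only on $\kappa$. Their values may change from line to line. The symbols $\lesssim,\gtrsim,\sim$ hide absolute constants, which are taken large enough in hypotheses. We put $\bd=\min\{d,n\}$.

\medskip\noindent\textbf{Problem setup.}
Except in Proposition~\ref{prop:subg}, we work in the setting of \cite{ww}.

\begin{assumption}
The rows $x_1,\dots,x_n$ of $X\in\RR^{n\times d}$ are i.i.d.\ $\cN(0,S)$ with $S\succ0$. The labels are $y=Xw^*$ for a fixed $w^*$.
\end{assumption}

An OLM is a model $f(x;\theta)=F(\theta)^\top x$ with $F:\RR^p\to\RR^d$ differentiable. Its residual is $h(\theta)=XF(\theta)-y$ and its Jacobian is $J(\theta)=X\nabla F(\theta)$. With $\ell_i=h_i^2/2$,
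\[
\cL=\frac{\|h\|^2}{2n},\qquad G=\frac{J^\top J}{n},\qquad
\Sigma=\frac1n\sum_{i=1}^n\nabla\ell_i\nabla\ell_i^\top=\frac1nJ^\top\diag(h_i^2)J .
\]
SGD with batch size one has noise covariance $\Sigma_0=\Sigma-\nabla\cL\nabla\cL^\top$. Ratios are considered only where their denominators are nonzero.

Independent Gaussian label noise can be viewed as one more input coordinate, on which $F$ vanishes. Bounds that hold for every OLM therefore hold for noisy labels with $d+1$ in place of $d$.

\section{Loss alignment}\label{sec:loss}

\begin{definition}[Loss alignment \cite{wws,ww}]
$\displaystyle\mu(\theta)=\frac{\tr(\Sigma(\theta)G(\theta))}{2\cL(\theta)\|G(\theta)\|_F^2}$.
\end{definition}

Our first bound needs a sample size that is only linear in $d$.

\begin{theorem}[OLM]\label{thm:loss}
Let $\epsilon\in(0,1)$ and $\delta\in(0,1/2)$, and suppose
\begin{equation}\label{eq:n}
n\gtrsim\frac{d+\log(1/\delta)}{\epsilon^2}+\frac{\log^2(1/\delta)}{\epsilon}.
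\end{equation}
With probability at least $1-\delta$, every OLM and every $\theta$ satisfy
\[
1-\epsilon\le\mu(\theta)\le1+\epsilon+\frac{2+2d^2/n}{\srk(G(\theta)^2)} .
\]
\end{theorem}

The dependence on the effective rank is exact. For an integer $1\le r\le\bd$, let $\mu_r$ be the supremum of $\mu(\theta)$ over all OLMs and all $\theta$ with $\srk(G(\theta)^2)\ge r$.

\begin{theorem}[Exact worst case]\label{thm:exact}
Along any sequence $(n,d,r)$ with $r/n\to0$,
\[
\mu_r=(1+o_\PP(1))\left(1+\frac{2+\bd^{\,2}/n}{r}\right).
\]
The value of $\mu_r$ is unchanged if the supremum is restricted to the two-layer linear network of width $d+1$.
\end{theorem}

In this range, $\mu_r$ stays bounded if and only if $d^2/(nr)$ does. Thus $d^2$ samples are needed only at parameters where a bounded number of directions dominate the curvature. When $\srk(G^2)\gtrsim d$, Theorem~\ref{thm:loss} shows that $n\gtrsim d$ suffices. Both theorems are proved in Appendix~\ref{app:loss}, using the decomposition of the next section.

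\section{Directional alignment}\label{sec:dir}

\begin{definition}[Directional alignment \cite{ww}]
$\displaystyle g(\theta;v)=\frac{v^\top\Sigma(\theta)v}{2\cL(\theta)\,v^\top G(\theta)v}$.
\end{definition}

\subsection{The whole parameter space}

\begin{theorem}[Main theorem]\label{thm:main}
Let $n,d\ge1$, $\kappa\in(0,1]$ and $\delta\in(0,1/2)$. With probability at least $1-\delta$, for every OLM and every $\theta$ there are symmetric matrices $E$ and $R$ such that
\[
\Sigma=2\cL\,G+2\nabla\cL\nabla\cL^\top+2\cL\,G^{1/2}(E+R)\,G^{1/2}
\]
and
\begin{equation}\label{eq:ER}
\|E\|\le C_\kappa\sqrt{\frac{\bd+\log(1/\delta)}{n}},\qquad R\succeq0,\qquad
\tr R\le\frac{(1+\kappa)\bd^{\,2}+C_\kappa\log^2(n/\delta)}{n}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:codim}
Under \eqref{eq:n}, the following holds with probability at least $1-\delta$ for every OLM and every $\theta$. We have $g(\theta;v)\ge1-\epsilon$ for all $v$. We have $g(\theta;v)\le3+\epsilon$ for all $v$ in a subspace of codimension at most $8d^2/(n\epsilon)$.
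\end{corollary}

For $n>8d^2/\epsilon$ the subspace is all of $\RR^p$, and we recover \cite[Theorem 4.2]{ww}. That theorem is stated with upper constant $2$, which is the correct value for $\Sigma_0$. For $\Sigma$ the value is $3$: when $d=1$, the ratio $g$ is the sample kurtosis of a Gaussian.

Neither bound in \eqref{eq:ER} can be improved. Theorem~\ref{thm:exact} gives $\sup g=\mu_1=(1+o_\PP(1))(3+\bd^{\,2}/n)$, so the coefficient of $\bd^{\,2}/n$ cannot be less than one. Theorem~\ref{thm:min}(iii) below shows that $\|E\|$ must reach the order $\sqrt{d/n}$.

Apart from the constants, the decomposition does not rely on Gaussianity. Write $\bar\cL$ and $\bar\Sigma$ for the population versions of $\cL$ and $\Sigma$.

\begin{proposition}[Sub-Gaussian inputs]\label{prop:subg}
Suppose that the vectors $S^{-1/2}x_i$ are i.i.d., centered and isotropic, with sub-Gaussian norm at most $\nu$. Let $\delta\in(0,1/2)$ and $n\ge C_\nu(d+\log(1/\delta))$. With probability at least $1-\delta$, for every OLM and every $\theta$ with $\bar\cL>0$,
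\[
\Sigma=(\cL/\bar\cL)\,\bar\Sigma+2\cL\,G^{1/2}(E+R)\,G^{1/2},
\]
where \eqref{eq:ER} holds with both $C_\kappa$ and $1+\kappa$ replaced by $C_\nu$.
\end{proposition}

\subsection{The smallest alignment}

Corollary~\ref{cor:codim} bounds $g$ from below once $n/d$ is large. The next theorem covers every $n$. Let $g_{\min}$ be the infimum of $g(\theta;v)$ over all OLMs, all $\theta$ and all $v$. The linear model attains it.

\begin{theorem}\label{thm:min}
Let $n,d\ge2$ and $m=n-2d+2$.
\begin{enumerate}
\item[(i)] If $m\le0$, then $g_{\min}=0$ almost surely, as in \cite{bce}.
\item[(ii)] If $m\ge1$, put $\gamma=n/m$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
C_\delta^{-1}\gamma^{-6}\,4^{-\gamma}\le g_{\min}\le C_\delta\,\gamma^{12}\,4^{-\gamma}.
\]
\item[(iii)] If $d\to\infty$ and $d/n\to0$, then $\sqrt{d/n}\le1-g_{\min}\le C\sqrt{d/n}$ with probability tending to one.
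\end{enumerate}
\end{theorem}

So for large $d$, the noise is bounded below by a constant multiple of the curvature in every direction exactly when $n/d$ stays above and away from $2$.

\subsection{Points chosen by full-batch methods}

The worst cases above are adapted to individual samples. The functions $\cL$ and $G$, however, depend on the data only through $X^\top X$.

\begin{theorem}\label{thm:fullbatch}
Fix an OLM, $\epsilon\in(0,1)$ and $\delta\in(0,1/2)$. Let $(\theta_k,v_k)$, $k=1,\dots,N$, be measurable functions of $X^\top X$. If $n\gtrsim\epsilon^{-2}\log(N/\delta)+\epsilon^{-1}\log^2(N/\delta)$, then with probability at least $1-\delta$, for all $k$,
\[
\left|g(\theta_k;v_k)-1-\frac{(v_k^\top\nabla\cL(\theta_k))^2}{\cL(\theta_k)\,v_k^\top G(\theta_k)v_k}\right|\le\epsilon .
\]
The fraction lies in $[0,2]$.
\end{theorem}

The condition involves neither $d$ nor $p$. The theorem applies to any fixed parameter and to the iterates of gradient descent from a fixed start, with $v_k$ ranging over eigenvectors of $G$. This includes the setting of \cite[Figure 2(a)]{ww}, where $n<d$. The results of this section are proved in Appendix~\ref{app:dir}.

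\section{Alignment while SGD escapes from minima}\label{sec:sgd}

Fix an OLM and a deterministic $\theta^*$ with $F(\theta^*)=w^*$. As in \cite[Section 5]{ww}, we linearize at $\theta^*$ and write $w=\theta-\theta^*$. Then $J=J(\theta^*)$ and $G=\sum_k\lambda_ku_ku_k^\top$ are constant, and $h=Jw$. For linear regression this involves no approximation. We choose the eigenvectors as measurable functions of $G$, and run
\[
w_{t+1}=w_t-\eta_t\nabla\ell_{i_t}(w_t)
\]
from a fixed $w_0$, with independent uniform indices $i_t$. The learning rates may be any measurable functions of $X^\top X$, so unstable and cyclical schedules are allowed. Let
\[
D(w)=\Sigma_0(w)-2\cL(w)G-\nabla\cL(w)\nabla\cL(w)^\top
\]
be the departure of the noise covariance from its infinite-sample form.

\begin{theorem}[Linearized SGD]\label{thm:sgd}
Let $\epsilon,\delta\in(0,1/2)$, $N\ge1$ and $\Lambda=\log(nN/\delta)$. Suppose $n\gtrsim(d+\Lambda)(\epsilon^{-2}+\epsilon^{-1}\Lambda)$. With probability at least $1-\delta$ over the data:
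\begin{enumerate}
\item[(i)] $|u_k^\top D(w)u_k|\le2\epsilon\,\cL(w)\lambda_k$ for all $w$ and all $k$;
\item[(ii)] $|v^\top\EE[D(w_t)]\,v|\le2\epsilon\,\EE[\cL(w_t)]\,v^\top Gv$ for all $v$ and all $t\le N$, where $\EE$ averages over the indices.
\end{enumerate}
\end{theorem}

Since $(u_k^\top\nabla\cL)^2\le2\cL\lambda_k$, part (i) gives
\[
(2-2\epsilon)\cL\lambda_k\le u_k^\top\Sigma_0u_k\le(4+2\epsilon)\cL\lambda_k .
\]
This is Assumption 5.1 of \cite{ww}, on which their escape theorem rests. It now holds for every OLM with $n\gtrsim d\log d$. Their Theorem 4.3 reaches this sample size only for linear models and data-independent directions. Part (ii) shows that, in the mean, SGD avoids the parameters responsible for the $d^2$ threshold. The proof is in Appendix~\ref{app:sgd}.

\section{Concluding remark}

For OLMs, the obstruction to alignment below $d^2$ samples is a positive semidefinite term of trace about $d^2/n$. Averaging over many curved directions dilutes it, and linearized SGD avoids it in the mean.

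Several questions remain open. We have not found the exact value of $\mu_r$ when $r$ is proportional to $n$, nor the correct power of $\gamma$ in Theorem~\ref{thm:min}. Theorem~\ref{thm:sgd}(ii) does not control individual trajectories. We have also not treated the nonlinear two-layer networks considered in \cite{ww}.

\appendix

\section{Proofs of Section \ref{sec:loss}}\label{app:loss}

We first remove the model from the problem. Let $Z=XS^{-1/2}$, with rows $z_i$. Let $V$ be the column space of $Z$, which is also that of $X$, and let $P$ be the orthogonal projection onto $V$. Then $V$ is a uniformly distributed $\bd$-dimensional subspace of $\RR^n$. For a unit vector $a\in V$ put
\[
T_a=P\diag(na_i^2)P .
\]
The residual and the columns of $J$ lie in $V$. Set
\[
a=\frac{h}{\|h\|},\qquad b=\frac{Jv}{\|Jv\|},\qquad K=\frac{JJ^\top}{n},\qquad B=\frac{K^2}{\tr(K^2)} .
\]
Substituting into the definitions gives
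\begin{equation}\label{eq:dict}
g(\theta;v)=b^\top T_ab=n\sum_ia_i^2b_i^2,\qquad
\frac{(v^\top\nabla\cL)^2}{2\cL\,v^\top Gv}=(a^\top b)^2,\qquad
\mu(\theta)=\tr(T_aB).
\end{equation}
Here $B\succeq0$ has range in $V$, trace one, and norm $1/\srk(G^2)$. The linear model realizes every pair of unit vectors $a,b\in V$.

In Appendix~\ref{app:main} we prove that, with probability at least $1-\delta$, every unit $a\in V$ satisfies
\begin{equation}\label{eq:T}
T_a=P+2aa^\top+E_a+R_a,\qquad\text{with $E_a,R_a$ obeying \eqref{eq:ER}.}
\end{equation}
Under \eqref{eq:n}, the choice $\kappa=1$ and the bound $\log^2n\lesssim\sqrt n$ give
\begin{equation}\label{eq:Teps}
\|E_a\|\le\epsilon/2,\qquad \tr R_a\le2d^2/n+\epsilon/4 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:loss}}

The matrix $2aa^\top+R_a$ is positive semidefinite, so \eqref{eq:T} yields
\begin{equation}\label{eq:muB}
1-\|E_a\|\le\tr(T_aB)\le1+\|E_a\|+\|B\|\,(2+\tr R_a).
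\end{equation}
Now use \eqref{eq:Teps} and $\|B\|=1/\srk(G^2)\le1$. \qed

\subsection{Proof of Theorem \ref{thm:exact}}

Write $\Theta=1+(2+\bd^{\,2}/n)/r$. Note that $n\to\infty$.

\paragraph{Step I: Upper bound.}
Apply \eqref{eq:T} with $\delta=1/n$ and fixed $\kappa$. Since
\[
\sqrt{\bd/n}=(r/n)^{1/4}\big(\bd^{\,2}/(nr)\big)^{1/4}\le(r/n)^{1/4}\,\Theta,
\]
we have $\sup_a\|E_a\|=o_\PP(\Theta)$. By \eqref{eq:muB}, $\mu_r\le(1+\kappa+o_\PP(1))\Theta$, and $\kappa$ is arbitrary.

\paragraph{Step II: Realization by a linear network.}
Let $a\in V$ be a unit vector. Let $B\succeq0$ have range in $V$, trace one and norm at most $1/r$. We claim that $\tr(T_aB)$ is a limit of admissible values of $\mu$ for the network $F(W,u)=W^\top u$, where $W\in\RR^{(d+1)\times d}$.

Replacing $B$ by $(1-s)B+sP/\bd$ and letting $s\to0$, we may assume that the range of $B$ equals $V$. Choose $w$ with $X(w-w^*)=a$. The matrix
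\[
M=X^+B^{1/2}(X^+)^\top+I-X^+X
\]
is positive definite and satisfies $XMX^\top=B^{1/2}$. Take $u=\be_{d+1}$. Let the last row of $W$ be $w^\top$, and let its upper block be $(\beta M-I-ww^\top)^{1/2}$ for a large $\beta$. Then $F=w$ and
\[
\nabla F\nabla F^\top=\|u\|^2I+W^\top W=\beta M .
\]
Hence $K$ is a multiple of $B^{1/2}$, which proves the claim. By \eqref{eq:dict}, $\mu_r$ is therefore the maximum of $\tr(T_aB)$ over all such pairs, both for this network and over all OLMs.

\paragraph{Step III: Lower bound.}
Take
\[
a=P\be_1/\|P\be_1\|=\sqrt{P_{11}}\,\be_1+\sqrt{1-P_{11}}\,a' .
\]
By invariance, $a'$ may be taken uniform on the unit sphere of $\be_1^\perp$, so $n\|a'\|_4^4\to3$ in probability. The beta variable $P_{11}$ has mean $\bd/n$ and variance at most $2\bd/n^2$. Therefore
\[
a^\top T_aa=nP_{11}^2+(1-P_{11})^2\,n\|a'\|_4^4=\bd^{\,2}/n+3+O_\PP(\bd^{\,3/2}/n)+o_\PP(1).
\]
This equals $(1+o_\PP(1))(3+\bd^{\,2}/n)$, because $\bd^{\,3/2}/n=n^{-1/4}(\bd^{\,2}/n)^{3/4}$.

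Let $rB$ be the projection onto an $r$-dimensional subspace of $V$ that contains $a$. By \eqref{eq:T}, every unit $b\in V$ has $b^\top T_ab\ge1-\|E_a\|$. Thus
\[
\mu_r\ge\frac{a^\top T_aa+r-1}{r}-\|E_a\|=(1-o_\PP(1))\,\Theta .
\]
This completes the proof. \qed

\section{Proofs of Section \ref{sec:dir}}\label{app:dir}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We cut the weights $na_i^2$ at a level of order $\log(n/d)$. The excess forms $R_a$, and its total mass turns out to be at most about $d$. Write $P_{II}$ for the principal submatrix of $P$ indexed by $I$.

\begin{lemma}\label{lem:core}
Let $V$ be a uniformly distributed $d$-dimensional subspace of $\RR^n$, with $1\le d\le n$. Let $\kappa\in(0,1]$ and $t\ge1$, and put
\[
\Delta=\min\Big\{1,\frac{d+t}{n}\Big\},\qquad A=\frac{80}{\kappa},\qquad \tau=A\log\frac{A}{\kappa\Delta}.
\]
For a unit vector $a\in V$ define
\[
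\omega_i(a)=(na_i^2-\tau)_+,\qquad R_a=P\diag(\omega(a))P,\qquad E_a=T_a-P-2aa^\top-R_a .
\]
With probability at least $1-Ce^{-t}$, for all nonempty $I\subseteq[n]$ and all unit $a\in V$:
\begin{enumerate}
\item[(a)] $n\|P_{II}\|\le(1+\kappa)d+A\big(|I|\log(en/|I|)+t\big)$;
\item[(b)] $\sum_i\omega_i(a)\le(1+2\kappa)d+2At$;
\item[(c)] $\|E_a\|\le C_\kappa\sqrt\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step I: Mass on few coordinates.}
Fix $I$ with $|I|=k$. Then $\|P_{II}\|^{1/2}$ is the maximum of $\|Px\|$ over unit vectors supported on $I$. By rotational invariance we may instead fix $V$ and randomize the $k$-dimensional subspace. Thus $\|P_{II}\|^{1/2}$ has the law of
\[
\chi=\max_{x\ne0}\frac{\|\Gamma_1x\|}{\|\Gamma x\|}\le1,
\]
where $\Gamma$ is an $n\times k$ standard Gaussian matrix and $\Gamma_1$ consists of its first $d$ rows. By Lemma~\ref{lem:sv}, with probability at least $1-2e^{-s^2/2}$,
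\[
\chi(\sqrt n-\sqrt k-s)\le\|\Gamma_1\|\le\sqrt d+\sqrt k+s .
\]
Since $\chi\le1$, this gives $\sqrt n\,\chi\le\sqrt d+2(\sqrt k+s)$. Hence
\[
n\chi^2\le(1+\kappa)d+16\kappa^{-1}(k+s^2).
\]
Take $s^2=4k\log(en/k)+2t$. There are at most $(en/k)^k$ sets of size $k$, so the total failure probability is at most $2e^{-t}\sum_{k\ge1}e^{-k}$. This proves (a).

\smallskip\noindent\textbf{Step II: The excess mass.}
Let $I=\{i:na_i^2>\tau\}$, and suppose $I$ is nonempty. Since $a=Pa$, we have $\sum_{i\in I}a_i^2\le\|P_{II}\|$. By (a),
\[
\sum_i\omega_i(a)\le(1+\kappa)d+At+\max_{k>0}\big[Ak\log(en/k)-\tau k\big].
\]
The maximum is attained at $k=ne^{-\tau/A}$ and equals $Ane^{-\tau/A}=\kappa n\Delta\le\kappa(d+t)$. This proves (b).

\smallskip\noindent\textbf{Step III: The truncated process.}
We have $0\preceq T_a-R_a\preceq\tau P$, so $\|E_a\|\le\tau+3$. This proves (c) when $\Delta$ exceeds a small absolute constant. Assume now that it does not. Realize $V$ as the range of an $n\times d$ standard Gaussian matrix $Z$. By Lemma~\ref{lem:sv}, with probability at least $1-2e^{-t}$,
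\begin{equation}\label{eq:cov}
\|Z^\top Z/n-I\|\le C\sqrt\Delta\le1/2 .
\end{equation}
Let $\psi(s)=\min\{s^2,\tau\}$ and $\mathcal W=\{(u,v):\|u\|,\|v\|\le2\}$. For $w=(u,v)\in\mathcal W$ set
\[
f_w(z)=\psi(u^\top z)\,\psi(v^\top z)\in[0,\tau^2],\qquad Y_w=\frac1n\sum_if_w(z_i)-\EE f_w .
\]
We have $\psi(s)\le s^2$ and $|\psi(s)-\psi(s')|\le|s^2-s'^2|$. H\"older's inequality therefore gives $\|f_w-f_{w'}\|_{L^2}\le C\|w-w'\|$.

Let $j_*=\lceil\log_2(1/\Delta)\rceil$ and $\mathcal W_0=\{0\}$. For $1\le j\le j_*$, let $\mathcal W_j\subset\mathcal W$ be a $2^{-j}$-net with $\log|\mathcal W_j|\le Cjd$. Apply Lemma~\ref{lem:bern} with $x=Cj(d+t)$ to every pair $(w,w')\in\mathcal W_j\times\mathcal W_{j-1}$ with $\|w-w'\|\le6\cdot2^{-j}$. Outside an event of probability $\sum_j2e^{-jt}\le4e^{-t}$, all these pairs satisfy
\[
|Y_w-Y_{w'}|\le C2^{-j}\sqrt{j\Delta}+C\tau^2j\Delta .
\]
To pass from the finest net to $\mathcal W$, use the pointwise bound
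\[
|f_w(z)-f_{w'}(z)|\le2\tau^{3/2}\big(|(u-u')^\top z|+|(v-v')^\top z|\big).
\]
With \eqref{eq:cov}, it gives $|Y_w-Y_{w'}|\le C\tau^{3/2}\Delta$ whenever $\|w-w'\|\le2^{-j_*}$. Summing along the chain of nearest net points, and using $Y_0=0$, we obtain
\begin{equation}\label{eq:chain}
\sup_{w\in\mathcal W}|Y_w|\le C\sqrt\Delta+C\tau^2j_*^2\Delta\le C_\kappa\sqrt\Delta .
\end{equation}
The last step uses $\tau,j_*\le C_\kappa\log(e/\Delta)$.

\smallskip\noindent\textbf{Step IV: Conclusion.}
Write unit vectors $a,b\in V$ as $\sqrt n\,a=Zu$ and $\sqrt n\,b=Zv$, and put $w=(u,v)$. By \eqref{eq:cov}, both $\|u\|^2$ and $\|v\|^2$ are at most $2$ and equal $1+O(\sqrt\Delta)$. Also $u^\top v=a^\top b+O(\sqrt\Delta)$. Since $nb_i^2=\psi(v^\top z_i)+\omega_i(b)$,
\[
b^\top(T_a-R_a)b=\EE f_w+Y_w+\frac1n\sum_i\psi(u^\top z_i)\,\omega_i(b).
\]
By (b), the last term is nonnegative and at most $C_\kappa\tau\Delta\le C_\kappa\sqrt\Delta$. Cauchy--Schwarz and the Gaussian tail bound show that removing the truncation changes $\EE f_w$ by at most $Ce^{-\tau/8}\le C\Delta$. Finally,
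\[
\EE(u^\top z)^2(v^\top z)^2=\|u\|^2\|v\|^2+2(u^\top v)^2=1+2(a^\top b)^2+O(\sqrt\Delta).
\]
Together with \eqref{eq:chain}, this gives $|b^\top E_ab|\le C_\kappa\sqrt\Delta$. Since $E_a=PE_aP$, part (c) follows.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:main}.}
Apply the lemma in dimension $\bd$ with $t=\log(C/\delta)$. Part (a) for singletons and part (b) give
\begin{align*}
\tr R_a=\sum_iP_{ii}\,\omega_i(a)
&\le\frac1n\big[(1+2\kappa)\bd+2A(\log(en)+t)\big]^2\\
&\le\frac{(1+\kappa)(1+2\kappa)^2\bd^{\,2}+C_\kappa\log^2(n/\delta)}{n}.
\end{align*}
After dividing $\kappa$ by an absolute constant, we obtain \eqref{eq:T}.

If $h=0$, take $E=R=0$. Otherwise let $a=h/\|h\|$, and write the polar decomposition $J=\sqrt n\,QG^{1/2}$, where $\|Q\|\le1$ and $PQ=Q$. Then
\[
\Sigma=2\cL\,G^{1/2}Q^\top T_aQ\,G^{1/2},\qquad
G=G^{1/2}Q^\top PQ\,G^{1/2},\qquad
\nabla\cL=\sqrt{2\cL}\,G^{1/2}Q^\top a .
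\]
The theorem follows with $E=Q^\top E_aQ$ and $R=Q^\top R_aQ$. \qed

\subsection{Proof of Corollary \ref{cor:codim}}

The matrices $E$ and $R$ satisfy \eqref{eq:Teps}, and the lower bound follows from $R\succeq0$. Suppose $R$ has $k\ge1$ eigenvalues above $\epsilon/2$. Then $k\epsilon/2\le2d^2/n+\epsilon/4$, so $k\le8d^2/(n\epsilon)$. If $G^{1/2}v$ is orthogonal to all the corresponding eigenvectors, then $g(\theta;v)\le1+2+\epsilon/2+\epsilon/2$. \qed

\subsection{Proof of Proposition \ref{prop:subg}}

We follow Lemma~\ref{lem:core} with $\kappa=1$ and a large $A=A(\nu)$. The second part of Lemma~\ref{lem:sv} gives \eqref{eq:cov}. For the submatrix $Z_I$ of $k$ rows, it also gives $\|Z_I\|^2\le C_\nu(d+k+s^2)$ with probability at least $1-2e^{-s^2}$. Since $P_{II}=Z_I(Z^\top Z)^{-1}Z_I^\top$, we have $n\|P_{II}\|\le2\|Z_I\|^2$. The union bound of Step I and the computation of Step II now prove (a) and (b) with $C_\nu d$ as the first term. The trace bound follows as before.

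Step III uses only \eqref{eq:cov} and moment bounds on linear forms, so it is unchanged. In Step IV the truncation error is at most $C_\nu e^{-\tau/C_\nu}\le C_\nu\Delta$, by the choice of $A$. Hence
\[
\left|b^\top(T_a-R_a)b-\frac{\EE(u^\top z)^2(v^\top z)^2}{\|u\|^2}\right|\le C_\nu\sqrt\Delta .
\]
If $a=h/\|h\|$ and $\sqrt n\,b=Jv_0$, the fraction equals $v_0^\top\bar\Sigma v_0/(2\bar\cL)$. Both $\Sigma$ and $\bar\Sigma$ vanish on $\ker G=\ker\nabla F$. The decomposition follows with $R=Q^\top R_aQ$. \qed

\subsection{Proof of Theorem \ref{thm:min}}

By \eqref{eq:dict}, $g_{\min}$ is the minimum of $n\sum_ia_i^2b_i^2$ over unit vectors $a,b\in V$.

\paragraph{Part (i).}
If $d\ge n$, take $a=\be_1$ and $b=\be_2$. Otherwise split $[n]$ into two sets of size at most $d-1$. Choose $a\in V$ vanishing on the first and $b\in V$ vanishing on the second.

\paragraph{Part (ii), lower bound.}
Almost surely, any $d$ rows of $Z$ are linearly independent. For $|I|=d-1$, let $u_I$ be a unit normal to the rows indexed by $I$; its sign will not matter. Define
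\[
\phi(u,v)=\sum_i|z_i^\top u|\,|z_i^\top v|,\qquad \phi_*=\min_{\|u\|=\|v\|=1}\phi(u,v).
\]
Each of $Zu$ and $Zv$ has at most $d-1$ zeros and $n\ge2d-1$, so $\phi_*>0$. Cauchy--Schwarz gives
\begin{equation}\label{eq:l1}
g_{\min}\ge\phi_*^2/\|Z\|^4 .
\end{equation}

We claim that every minimizer $(u,v)$ has the form $(\pm u_I,\pm u_{I'})$ with $I$ and $I'$ disjoint. Let $I=\{i:z_i^\top u=0\ne z_i^\top v\}$. If $|I|\le d-2$, choose a unit vector $w$ orthogonal to $u$ and to the rows in $I$. For small $s\neq0$, each term of $\phi(u+sw,v)$ is affine in $s$. Therefore
\[
2\phi_*=\phi(u+sw,v)+\phi(u-sw,v)\ge2\phi_*\sqrt{1+s^2},
\]
which is impossible. Thus $|I|=d-1$. The same argument applies to $I'=\{i:z_i^\top v=0\ne z_i^\top u\}$, and the claim follows.

The number of disjoint pairs $(I,I')$ is $\binom nm\binom{2d-2}{d-1}\le(e\gamma2^\gamma)^m$. For a fixed pair, the two normals are independent and uniform up to sign, and the other $m$ rows are independent of both. Put $\rho=u_I^\top u_{I'}$, and let $(\xi,\zeta)$ be standard Gaussians with correlation $\rho$. Markov's inequality gives
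\[
\PP\big(\phi(u_I,u_{I'})\le ms\mid\rho\big)\le\big(e\,\EE e^{-|\xi\zeta|/s}\big)^m .
\]
Take $s=\beta\gamma^{-2}2^{-\gamma}$ with $\beta\in(0,1)$, so that $\log(e/s)\le C\gamma\log(e/\beta)$.

If $\gamma\ge5$, then $m\le(d-1)/2$. Lemmas~\ref{lem:pair}(a) and \ref{lem:beta} give
\[
\PP(\phi_*\le ms)\le\big(C\gamma2^\gamma s\log(e/s)\big)^m\le(C\sqrt\beta)^m .
\]
If $\gamma<5$, the bound $\sqrt{2s}$ in Lemma~\ref{lem:pair}(a) gives the same conclusion. Choose $\beta$ with $C\sqrt\beta\le\delta/4$. By Lemma~\ref{lem:sv}, $\|Z\|^2\le C_\delta n$ with probability at least $1-\delta/4$. By \eqref{eq:l1}, with probability at least $1-\delta/2$,
\[
g_{\min}\ge C_\delta^{-1}(ms/n)^2=C_\delta^{-1}\beta^2\gamma^{-6}4^{-\gamma}.
\]

\paragraph{Part (ii), upper bound.}
The normalized first column $a$ of $Z$ satisfies $\EE[n\|a\|_4^4]\le3$. Hence $g_{\min}\le6/\delta$ with probability at least $1-\delta/2$. We may therefore assume $\gamma\ge\gamma_0$ for a large $\gamma_0=\gamma_0(\delta)\ge5$.

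Put $s=12\gamma^62^{-\gamma}\le1$. Let $U$ count the sets $I\subset[2d-2]$ of size $d-1$ such that $|z_i^\top u_I|\le s$ for all $i>2d-2$. There are $N=\binom{2d-2}{d-1}\ge2^{n-m}/n$ candidates. Each is counted with probability $\pi=\PP(|\xi|\le s)^m\ge(s/3)^m$. Since $n^{1/m}\le2\gamma$,
\[
\EE U=N\pi\ge\Big(\frac{2^\gamma s}{12\gamma}\Big)^m=\gamma^{5m}.
\]

For each $I$, exactly $\binom{d-1}{j}^2$ candidates $I'$ have $|I\setminus I'|=j$. The number with $j<2m$ is at most $(e(d-1)/(2m))^{4m}\le\gamma^{4m}$. For these we bound the joint probability by $\pi$.

For $j\ge2m$, condition on the shared rows. The two normals are then independent and uniform, up to sign, in a space of dimension $j+1$. By Lemmas~\ref{lem:pair}(b) and \ref{lem:beta}, the joint probability is at most $\pi^2(1+Cm/(j+1))$. Vandermonde's identity gives
\[
\sum_j\binom{d-1}{j}^2=N,\qquad
\sum_j\frac1{j+1}\binom{d-1}{j}^2=\frac1d\binom{2d-1}{d}\le\frac{2N}{d}.
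\]
Since $d\ge2n/5$, Chebyshev's inequality yields
\[
\PP(U=0)\le\frac{\gamma^{4m}}{N\pi}+\frac{Cm}{d}\le\frac C\gamma .
\]

If $I$ is counted, take $u=u_I$ and $v=u_{[2d-2]\setminus I}$. The product $(z_i^\top u)(z_i^\top v)$ vanishes for $i\le2d-2$. Hence
\[
g_{\min}\le\frac{ns^2\|Zv\|^2}{\|Zu\|^2\|Zv\|^2}\le\frac{ns^2}{\sigma_{\min}(Z)^2}.
\]
As $d\le3n/5$, Lemma~\ref{lem:sv} gives $\sigma_{\min}(Z)\ge\sqrt n/10$ with probability at least $1-e^{-cn}$. So $g_{\min}\le100s^2$ outside an event of probability $C/\gamma+e^{-c\gamma}\le\delta/2$.

\paragraph{Part (iii).}
The bound $1-g_{\min}\le C\sqrt{d/n}$ follows from \eqref{eq:T} with $\delta=e^{-d}$.

For the reverse bound, write $Z=[\xi,\zeta,Z']$, where $\xi$ and $\zeta$ are columns. Take $a=\xi/\|\xi\|$ and $H=\diag(na_i^2)-I$, so that $\tr H=0$. Put
\[
q=H\zeta/\|H\zeta\|,\qquad \chi=\|Z'^\top q\|,\qquad v=Z'^\top q/\chi .
\]
Given $\xi$ and $\zeta$, the vector $Z'^\top q$ is standard Gaussian and independent of $(I-qq^\top)Z'$. Thus $\chi=(1+o_\PP(1))\sqrt d$, and $Z'v=\chi q+\zeta'$ with $\zeta'$ conditionally $\cN(0,I-qq^\top)$. For $b=\zeta-Z'v\in V$,
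\[
b^\top Hb=-2\chi\|H\zeta\|+\zeta^\top H\zeta+\zeta'^\top H\zeta'+\chi^2q^\top Hq+2\chi\,\zeta'^\top Hq .
\]
The law of large numbers gives $\|H\zeta\|^2=(2+o_\PP(1))n$, $\|H\|_F^2=O_\PP(n)$ and $\|Hq\|=O_\PP(1)$. Since $H$ is traceless, the last four terms are $O_\PP(\sqrt n+d)=o_\PP(\sqrt{nd})$. By Lemma~\ref{lem:sv}, $\|b\|^2=(2+o_\PP(1))n$. Therefore
\[
g_{\min}\le1+\frac{b^\top Hb}{\|b\|^2}=1-(\sqrt2+o_\PP(1))\sqrt{d/n}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:fullbatch}}

For every orthogonal $O$, the matrix $OX$ has the same law and the same Gram matrix as $X$. The vectors $h(\theta_k)$ and $J(\theta_k)v_k$ have the form $X\alpha$, with $\alpha$ a function of $X^\top X$. Given $X^\top X$, their span is therefore a uniformly distributed subspace of dimension at most two. Apply \eqref{eq:T} and \eqref{eq:Teps} to this subspace, with $\delta/N$ in place of $\delta$. In the notation of \eqref{eq:dict},
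\[
\Big|n\sum_ia_i^2b_i^2-1-2(a^\top b)^2\Big|\le\frac{3\epsilon}{4}+\frac8n\le\epsilon .
\]
A union bound over $k$ completes the proof. \qed

\section{Proofs of Section \ref{sec:sgd}}\label{app:sgd}

\subsection{Proof of Theorem \ref{thm:sgd}}

\paragraph{Step I: The good event.}
Apply Lemma~\ref{lem:core} with $\kappa=1$. With probability at least $1-\delta/2$, for all unit $a\in V$ and all nonempty $I$,
\begin{equation}\label{eq:good}
\|E_a\|\le\epsilon/2,\qquad \sum_i\omega_i(a)\le C(d+\Lambda),\qquad n\|P_{II}\|\le C(d+|I|\Lambda).
\end{equation}
For $\lambda_k>0$ let $b_k=Ju_k/\|Ju_k\|$, so that $K=\sum_k\lambda_kb_kb_k^\top$. Let $\bar h_t=\prod_{s<t}(I-\eta_sK)Jw_0$ be the residual of gradient descent. Each of these vectors has the form $X\alpha$, with $\alpha$ a function of $X^\top X$. When it is nonzero, its direction is therefore uniform on the sphere. A coordinate of a uniform unit vector $b$ satisfies $\PP(nb_i^2>x)\le2e^{-cx}$. By a union bound, with probability at least $1-\delta/2$,
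\begin{equation}\label{eq:flat}
n\|b_k\|_\infty^2\le C\Lambda\quad\text{for all }k,\qquad
n\|\bar h_t\|_\infty^2\le C\Lambda\|\bar h_t\|^2\quad\text{for all }t\le N .
\end{equation}
Fix data satisfying \eqref{eq:good} and \eqref{eq:flat}. With $h=Jw$ and $a=h/\|h\|$, the definition of $E_a$ gives
\begin{equation}\label{eq:D}
D(w)=n^{-2}\|h\|^2J^\top(E_a+R_a)J .
\end{equation}
Expressions with a factor $\|h\|^2$ are read as zero when $h=0$.

\paragraph{Step II: Eigen-directions.}
We have
\[
0\le b_k^\top R_ab_k\le\|b_k\|_\infty^2\sum_i\omega_i(a)\le C\Lambda(d+\Lambda)/n\le\epsilon/2 .
\]
With \eqref{eq:D}, this proves (i) for $\lambda_k>0$. If $\lambda_k=0$, both sides vanish.

\paragraph{Step III: A bound for weighted projections.}
Let $\omega\in\RR^n$ be nonnegative, and put $I_s=\{i:\omega_i>s\}$. Integrating over level sets and using \eqref{eq:good},
\begin{equation}\label{eq:layer}
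\|P\diag(\omega)P\|\le\int_0^{\|\omega\|_\infty}\|P_{I_sI_s}\|\,ds
\le\frac Cn\big(d\|\omega\|_\infty+\Lambda\|\omega\|_1\big).
\end{equation}

\paragraph{Step IV: Induction along SGD.}
Let $h_t=Jw_t$, $a_t=h_t/\|h_t\|$, $M_t=\EE[h_th_t^\top]$ and $m_t=\tr M_t=2n\,\EE\cL(w_t)$. The update is $h_{t+1}=h_t-\eta_t\,n\,(h_t)_{i_t}K\be_{i_t}$. Taking second moments gives
\[
M_{t+1}=(I-\eta_tK)M_t(I-\eta_tK)+\eta_t^2K(m_tP+M_t+\Xi_t)K,
\]
where $\Xi_t=\EE[\|h_t\|^2(E_{a_t}+R_{a_t})]$. By \eqref{eq:D}, it suffices to show that $\|\Xi_t\|\le\epsilon m_t$ for $t\le N$.

Define a comparison sequence by $\Phi_0=M_0$ and
\[
\Phi_{t+1}=(I-\eta_tK)\Phi_t(I-\eta_tK)+\tfrac12\eta_t^2m_tK^2 .
\]
Each $\Phi_t$ equals $\bar h_t\bar h_t^\top$ plus a nonnegative combination of the matrices $b_kb_k^\top$. So \eqref{eq:flat} gives $n(\Phi_t)_{ii}\le C\Lambda\tr\Phi_t$, with $C$ independent of $t$.

We prove by induction that $\Phi_t\preceq M_t\preceq5\Phi_t$. This is clear for $t=0$. If it holds at time $t$, then $n(M_t)_{ii}\le5C\Lambda m_t$. Let $\bar\omega=\EE[\|h_t\|^2\omega(a_t)]$. Since $\omega_i(a)\le na_i^2$,
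\[
\|\bar\omega\|_\infty\le5C\Lambda m_t,\qquad \|\bar\omega\|_1\le C(d+\Lambda)m_t .
\]
By \eqref{eq:layer} and the assumption on $n$,
\[
\|\Xi_t\|\le\frac\epsilon2m_t+\frac{C\Lambda(d+\Lambda)}{n}m_t\le\epsilon m_t .
\]
Now $0\preceq M_t\preceq m_tP$, $\Xi_t=P\Xi_tP$ and $\epsilon<1/2$. Hence
\[
\tfrac12m_tP\preceq m_tP+M_t+\Xi_t\preceq\tfrac52m_tP .
\]
Comparing the two recursions gives $\Phi_{t+1}\preceq M_{t+1}\preceq5\Phi_{t+1}$. This closes the induction and proves (ii). \qed

\section{Useful Inequalities}

\begin{lemma}[Singular values]\label{lem:sv}
Let $\Gamma$ be an $N\times k$ random matrix and let $s\ge0$.
\begin{enumerate}
\item \emph{\cite[Theorem II.13]{ds}.} If $\Gamma$ is standard Gaussian, then $\PP(\|\Gamma\|>\sqrt N+\sqrt k+s)\le e^{-s^2/2}$. If also $k\le N$, then $\PP(\sigma_{\min}(\Gamma)<\sqrt N-\sqrt k-s)\le e^{-s^2/2}$.
\item \emph{\cite[Theorem 4.6.1]{ver}.} Suppose the rows are independent, centered and isotropic, with sub-Gaussian norm at most $\nu$. Put $\alpha=(\sqrt k+s)/\sqrt N$. Then $\|\Gamma^\top\Gamma/N-I\|\le C_\nu\max\{\alpha,\alpha^2\}$ with probability at least $1-2e^{-s^2}$.
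\end{enumerate}
\end{lemma}

\begin{lemma}[Bernstein's inequality {\cite[Theorem 2.8.4]{ver}}]\label{lem:bern}
Let $Y_1,\dots,Y_n$ be i.i.d.\ with $|Y_i|\le b$ and $\EE Y_i^2\le\sigma^2$. With probability at least $1-2e^{-x}$,
\[
\Big|\frac1n\sum_iY_i-\EE Y_1\Big|\le C\big(\sigma\sqrt{x/n}+bx/n\big).
\]
\end{lemma}

\begin{lemma}\label{lem:pair}
Let $\xi,\zeta$ be jointly Gaussian and standard, with correlation $\rho\in(-1,1)$. Let $s\in(0,1]$. Then
\begin{enumerate}
\item[(a)] $\EE e^{-|\xi\zeta|/s}\le\min\big\{\sqrt{2s},\ Cs\log(e/s)/\sqrt{1-\rho^2}\big\}$;
\item[(b)] $\PP(|\xi|\le s,\ |\zeta|\le s)\le\PP(|\xi|\le s)^2/\sqrt{1-\rho^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $|\xi\zeta|\ge\min\{\xi^2,\zeta^2\}$, the expectation is at most $2\EE e^{-\xi^2/s}\le\sqrt{2s}$. For the second bound, the joint density is at most $(1-\rho^2)^{-1/2}e^{-(x^2+y^2)/4}$. Integrating first in $y$,
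\[
\iint e^{-|xy|/s-(x^2+y^2)/4}\,dy\,dx\le\int e^{-x^2/4}\min\{4,\,2s/|x|\}\,dx\le Cs\log(e/s).
\]
(b) Given $\xi$, the variable $\zeta$ is Gaussian with variance $1-\rho^2$. Its mass on $[-s,s]$ is largest when its mean is zero. In that case the mass is
\[
\PP\big(|\xi|\le s/\sqrt{1-\rho^2}\big)\le\PP(|\xi|\le s)/\sqrt{1-\rho^2}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:beta}
Let $\rho$ be the inner product of two independent uniform unit vectors in $\RR^k$, with $k\ge3$. If $0<m\le(k-1)/2$, then $\EE(1-\rho^2)^{-m/2}\le1+Cm/k$.
\end{lemma}

\begin{proof}
Put $m_0=(k-1)/2\ge1$. The variable $1-\rho^2$ has the law $\mathrm{Beta}(m_0,1/2)$. The beta function satisfies $\mathrm B(x,1/2)\sim x^{-1/2}$ for $x\ge1/2$, so
\[
\EE(1-\rho^2)^{-m_0/2}=\frac{\mathrm B(m_0/2,1/2)}{\mathrm B(m_0,1/2)}\le C .
\]
Jensen's inequality gives $\EE(1-\rho^2)^{-m/2}\le C^{m/m_0}\le1+Cm/m_0$, and $m_0\ge k/3$.
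\end{proof}

\end{document}
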